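\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\err}{\mathrm{err}}
\newcommand{\Id}{\mathbf I}

\begin{document}

\title{How Do Age and Capacity Jointly Limit Real-time Mean-Square Inference?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how the Age of Information (AoI) and the capacity of a link determine the mean-square error of real-time inference, when the data need not be Markov and the transmitter may encode its whole past. The excess error has two immediate lower bounds: the error $p(\delta)$ of a receiver that knows all data of age at least $\delta$, and Shannon's distortion-rate function $D(R)$. We show that their sum is attainable within a factor $1+\epsilon$, after an increase in rate that depends on neither the dimension nor the memory of the data. For stationary, purely nondeterministic Gaussian data, this holds under hard capacity constraints, up to a vanishing start-up term. It holds at all ages simultaneously with packets of a fixed size of $O((\tau R+1)/\epsilon^2)$ bits, formed at least once every $\tau$ slots. It also holds over binary symmetric, binary erasure and Gaussian channels with a fixed delay and no feedback. For such data and bounded i.i.d.\ transmission times, it follows that scheduling and coding can be designed separately. The price is a factor $2(1+\epsilon)$ in error and a factor in packet size that depends only on $\epsilon$ and the peak-to-mean ratio of the transmission time. For arbitrary finite-alphabet data, the additive bound holds with variable-length messages. Examples show that it does not extend to fixed-size packets for such data, or to the logarithmic loss. All results assume known statistics and transmission timing that is independent of the data.
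\end{abstract}

\begin{IEEEkeywords}
Age of Information, remote inference, rate-distortion theory, maximal correlation, scheduling.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{A}{remote} predictor that tracks a vehicle, a robot or a fading channel suffers from its link in two ways. What it receives is old, and what it receives is only a few bits. The first effect is measured by the Age of Information (AoI) \cite{kaul}. The second is the subject of rate-distortion theory, whose codes work on long blocks and ignore age.

Shisher and Sun \cite{SS} showed that, for non-Markov data, the inference error obtained from a feature of fixed length can be a non-monotonic function of the AoI. They also observed that the error is monotonic for features of infinite length, but that long features demand more channel capacity. This leaves a basic question open. If the link has a given capacity and the transmitter may send anything it can compute from its past, how small can the error be? Does freshness still act through a function of the AoI?

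It is not enough to compress the data well and then extrapolate, because extrapolation can greatly amplify the compression error. A hard capacity limit adds a second difficulty. An unusual observation takes longer to describe, so the receiver falls behind exactly when the data are hard to predict.

This paper shows that the two effects nevertheless add, up to constant factors. We use the quadratic loss, and we assume that the statistics are known and that the timing of the link is independent of the data. Let $p(\delta)$ be the excess error of a feature of infinite length and age $\delta$, and let $D(R)$ be Shannon's distortion-rate function. Our contributions are the following.
\begin{itemize}
\item For stationary, purely nondeterministic Gaussian data of any dimension and memory, we construct a code with packets of a fixed size. If a packet is formed at least every $\tau$ slots, then $O((\tau R+1)/\epsilon^2)$ bits per packet give excess error at most $(1+\epsilon)[p(\delta)+D(R)]$ at every age $\delta$, up to a vanishing start-up term (Theorem~\ref{thm:packet}). The encoder knows nothing about the delays. No code of rate $R$ can beat either term.

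\item For the same data, the additive bound holds over a noisy memoryless channel with a fixed delay and no feedback (Theorem~\ref{thm:noisy}). For binary symmetric, binary erasure and Gaussian channels, $R$ is a fraction of the Shannon capacity that depends only on $\epsilon$.

\item For the same data, on the link of \cite{SS} with bounded transmission times, we determine the best error of any joint design of scheduler and code, up to constant factors in error and packet size (Theorem~\ref{thm:sched}). The packet-size factor is proportional to the peak-to-mean ratio of the transmission time. An AoI threshold policy attains the bound.

\item For arbitrary finite-alphabet data, one variable-length code attains the additive bound for all AoI processes at once (Theorem~\ref{thm:general}). For such data, fixed-size packets do not suffice, the rate factor must be of order at least $1/\epsilon$, and the bound fails for the logarithmic loss (Theorem~\ref{thm:limits}).
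\end{itemize}
The constants are large, and we do not claim that the codes are computationally efficient.

\subsection{Related Works}
Scheduling for non-decreasing AoI functions was solved in \cite{SunCyr}, and for general AoI functions in \cite{SS,SSH}. The feature length was optimized jointly with the schedule in \cite{codesign}. These works transmit raw samples or features. Sampling and quantization were treated together for the Ornstein--Uhlenbeck process in \cite{arafa} and for the Wiener process in \cite{guo}.

The rate loss of causal source codes has been determined for memoryless sources \cite{NG} and at high resolution \cite{LZ}. For scalar stationary Gaussian sources, it is bounded by an additive constant per sample \cite{DO}. Variable-length codes approach causal rate-distortion bounds within additive terms \cite{KH,atay}. Such additive terms can exceed the whole rate when the rate is low. For links of fixed rate and for noisy links, the theorems in \cite{NE,SM} determine when the error of an unstable linear system can be kept bounded. We are not aware of an earlier result for such links that bounds the error by the AoI penalty plus $D(R)$, with constants free of the dimension and the spectrum.

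Several of our tools are borrowed. Each step of Lemma~\ref{lem:measure} is a Gaussian information bottleneck \cite{chechik}, and the splitting in Theorem~\ref{thm:general} is a greedy form of the deterministic information bottleneck \cite{strouse}. The information needed to make a conditional maximal correlation small was introduced in \cite{yu}. Lemma~\ref{lem:cut} is an entropic relative of the converse of the expander mixing lemma \cite{BL}. We use the Poisson functional representation \cite{LE,LA} to simulate Gaussian measurements. Balancing exponential error growth against an exponential delay tail, with queues and random tree codes, follows \cite{SM}.

\section{Measures of Freshness and Capacity}
Logarithms are to base 2, and $X_1^s=(X_1,\ldots,X_s)$. As in \cite{SS}, $H_2(Y|X)=\E\|Y-\E[Y|X]\|^2$ is the conditional entropy associated with the quadratic loss.

\subsection{Real-time Inference Model}
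A sensor observes $X_t$ in slot $t$, and a receiver outputs a prediction $\hat Y_t$ of a square-integrable target $Y_t\in\mathbb R^d$. A \emph{code} consists of a causal encoder and a predictor. They may have unlimited memory, and they may share a random seed that is independent of the data and the link.

Let $Z_t=\E[Y_t|X_{\le t}]$ be the best prediction at the sensor. Then
\begin{equation}
\E\|Y_t-\hat Y_t\|^2=H_2(Y_t|X_{\le t})+\E\|Z_t-\hat Y_t\|^2 .
\end{equation}
No link affects the first term. We study the \emph{excess error} and its time average,
\begin{equation}
\err(t)=\E\|Z_t-\hat Y_t\|^2,\quad
\overline{\err}=\limsup_{n\to\infty}\frac1n\sum_{t=1}^n\err(t).
\end{equation}

\subsection{Aging Curve and Distortion-rate Function}
The \emph{aging curve} is
\begin{equation}
p_t(\delta)=H_2(Z_t|X_{\le t-\delta}).
\end{equation}
It is non-decreasing in $\delta$ and vanishes for $\delta\le0$. The \emph{distortion-rate function} for $n$ slots is
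\begin{equation}\label{eq:Dn}
D_n(R)=\inf_{I(Z_1^n;\hat Z_1^n)\le nR}\ \frac1n\sum_{t=1}^n\E\|Z_t-\hat Z_t\|^2 .
\end{equation}
There is no causality constraint in \eqref{eq:Dn}. For stationary data, we write $p(\delta)=p_t(\delta)$ and $D(R)=\lim_nD_n(R)=\inf_nD_n(R)$.

\begin{definition}[\textbf{Gaussian Data}]
The data are \emph{Gaussian} if $(X_t,Y_t)_{t\in\mathbb Z}$ is a zero-mean stationary Gaussian process of any finite dimension, and $(X_t)$ is purely nondeterministic.
\end{definition}

For Gaussian data, the Wold decomposition provides i.i.d.\ standard Gaussian vectors $W_t$ such that $W_{\le t}$ and $X_{\le t}$ determine each other. Hence there are matrices $h_k$ with
\begin{equation}
Z_t=\sum_{k\ge0}h_kW_{t-k},\qquad p(\delta)=\sum_{0\le k<\delta}\|h_k\|_F^2 .
\end{equation}
Our codes describe only $W_1,W_2,\ldots$. This costs a start-up term $\eta_t=\sum_{k\ge t}\|h_k\|_F^2$, which tends to zero.

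Let $\hat h(\omega)=\sum_kh_ke^{-\mathrm ik\omega}$, and let $\sigma_j(\omega)$ be the eigenvalues of $\hat h(\omega)^*\hat h(\omega)$. We exclude the trivial case $Z_t=0$. The reverse water-filling formula \cite{kolmogorov,berger}, in vector form, states that for $\theta>0$
\begin{equation}\label{eq:water}
\begin{split}
R&=\frac1{4\pi}\int_{-\pi}^{\pi}\sum_j\log^+\frac{\sigma_j(\omega)}{\theta}\,d\omega,\\
D(R)&=\frac1{2\pi}\int_{-\pi}^{\pi}\sum_j\min\{\sigma_j(\omega),\theta\}\,d\omega .
\end{split}
\end{equation}

\subsection{Link Models}
On a \emph{packet link}, packet $i$ consists of exactly $K$ bits. It is formed from $X_{\le S_i}$ in slot $S_i$ and delivered in slot $S_i+T_i$, where $0=S_0<S_1<\cdots$ and $T_i\ge0$. Packets arrive in order, and the receiver learns $S_i$ with packet $i$. The sequence $(S_i,T_i)$ is independent of the data and otherwise arbitrary. The AoI is $\Delta(t)=t-S_i$, where $i$ is the last packet delivered by slot $t$, or $i=0$ if there is none. A packet may contain any quantized feature from the past, so selection from a buffer \cite{SS} is one possible encoder.

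On a \emph{noisy link}, the encoder uses a memoryless channel of capacity $c$ once per slot. The outputs reach the receiver after a fixed delay of $\delta\ge0$ slots.

The following lower bounds are standard.

\begin{lemma}\label{lem:converse}
For Gaussian data, every code satisfies the following.
\begin{itemize}
\item[(a)] On a packet link whose long-run expected throughput is at most $R$ bits per slot, $\err(t)\ge\E[p(\Delta(t))]$ and $\overline{\err}\ge D(R)$.
\item[(b)] On a noisy link, even with feedback, $\err(t)\ge p(\delta)$ and $\overline{\err}\ge D(c)$.
\end{itemize}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:converse}.
\end{proof}

\section{Gaussian Data over Links of Fixed Capacity}

\subsection{Why Age and Rate Add}
The two lower bounds correspond to two imaginary receivers. One knows all the stale data. The other knows a description $U$ of rate $R$, produced by Shannon's test channel from the entire past and future. Our encoder can supply neither. Instead, it sends just enough to make the stale data and $U$ nearly uncorrelated, given what has been sent. The next lemma shows why this suffices.

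\begin{lemma}\label{lem:angle}
Let $0\le\rho<1$. Let $\mathcal A$ and $\mathcal B$ be closed subspaces of a real Hilbert space, with $|\langle a,b\rangle|\le\rho\|a\|\|b\|$ for all $a\in\mathcal A$ and $b\in\mathcal B$. Then every vector $z$ satisfies
\begin{equation}
(1-\rho)\|z\|^2\le\dist^2(z,\mathcal A)+\dist^2(z,\mathcal B).
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:angle}.
\end{proof}

For Gaussian data, this near-orthogonality can be maintained by noisy linear measurements. Each single measurement carries a bounded amount of information, which is what a link of fixed capacity requires.

\begin{lemma}\label{lem:measure}
Consider Gaussian data and deterministic slots $0=S_0<S_1<\cdots$ with $S_i-S_{i-1}\le\tau$. Let $R>0$, $0<\rho<1$ and $\beta=\tau R/\rho^2$. There are random vectors $V_i=\zeta_i+B_i$ with the properties below. Here $\zeta_i$ is a linear function of $(W_1^{S_i},V_1^{i-1})$ that is chosen using only $S_1,\ldots,S_i$, and the $B_i$ are standard Gaussian vectors, independent of each other and of the data.
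\begin{itemize}
\item[(a)] The vector $\zeta_i$ is independent of $V_1^{i-1}$. Its covariance $G_i$ is diagonal, and $\frac12\log\det(\Id+G_i)\le\beta$.
\item[(b)] For all $t\ge1$ and $i\ge0$,
\begin{equation}
H_2(Z_t|V_1^i)\le\frac{p(t-S_i)+D(R)+\eta_t}{1-\rho}.
\end{equation}
\item[(c)] For $0\le k\le i$, $H_2(Z_t|V_1^{i-k})\le2^{2k\beta}H_2(Z_t|V_1^i)$.
\end{itemize}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:measure}.
\end{proof}

\subsection{Packets of Fixed Size}
We now turn the measurements into bits. Their descriptions have random lengths and wait in a queue inside the encoder. The backlog of this queue depends on the data. Its tail, however, decays faster than the error can grow under Lemma~\ref{lem:measure}(c).

\begin{theorem}\label{thm:packet}
Consider Gaussian data. Let $0<\epsilon\le1$, $R>0$, $\tau\ge1$, and
\begin{equation}\label{eq:K}
K\ge\frac{180\,\tau R}{\epsilon^2}+8\log\frac1\epsilon+29 .
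\end{equation}
There is a code with $K$-bit packets such that, on every packet link with $S_i-S_{i-1}\le\tau$ and in every slot $t$,
\begin{equation}\label{eq:main}
\err(t)\le(1+\epsilon)\big(\E[p(\Delta(t))]+D(R)+\eta_t\big).
\end{equation}
The encoder uses neither the delays $T_i$ nor their distribution.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:packet}.
\end{proof}

Theorem~\ref{thm:packet} quantifies the capacity cost of long features. A receiver can do almost as well as with a feature of infinite length, at every age, and pay only the additional error $D(R)$. The delays may be unbounded and correlated. For example, packets formed every $\tau$ slots may cross any network of first-come, first-served queues whose timing is independent of the data. The network then enters \eqref{eq:main} only through its AoI.

\subsection{Noisy Channels without Feedback}
Fix an admissible input distribution for a channel with transition density $f(y|x)$. Let $x,x'$ be independent inputs with this distribution. The associated cutoff rate is
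\begin{equation}\label{eq:cutoff}
c_0=-\log\E\int\sqrt{f(y|x)f(y|x')}\,dy,
\end{equation}
where the integral is a sum for discrete outputs.

\begin{theorem}\label{thm:noisy}
For $0<\epsilon\le1$, there is a constant $C_\epsilon=O(\epsilon^{-3}\log(2/\epsilon))$, depending only on $\epsilon$, with the following property. For Gaussian data and every noisy link with $0<c_0<\infty$, there is a code without feedback such that, in every slot $t$,
\begin{equation}
\err(t)\le(1+\epsilon)\big(p(\delta)+D(c_0/C_\epsilon)+\eta_t\big).
\end{equation}
For the binary symmetric channel, the binary erasure channel, and the Gaussian channel with an average power constraint, one can take $c_0\ge c/3$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:noisy}.
\end{proof}

For these three channels, the optimal value of $\overline{\err}$ therefore lies between
\begin{equation}
\tfrac12\big[p(\delta)+D(c)\big]\quad\text{and}\quad(1+\epsilon)\Big[p(\delta)+D\Big(\frac{c}{3C_\epsilon}\Big)\Big].
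\end{equation}
The loss is a constant factor in capacity. At equal capacity, the ratio of the two bounds can be large if $D$ decays quickly.

\section{Joint Scheduling and Coding}

\subsection{System Model}
Consider the single-source link of \cite{SS}. It is a non-preemptive server with i.i.d.\ transmission times and immediate acknowledgments, so $S_{i+1}\ge S_i+T_i$. An empty packet is submitted in slot $S_0=0$. The scheduler chooses the $S_i$ causally, without seeing the data. We assume $1\le T_i\le T_{\max}$.

Let $\err^*(K)$ be the infimum of $\overline{\err}$ over all such schedulers and all codes with $K$-bit packets. Let
\begin{equation}\label{eq:popt}
\bar p_{\rm opt}=\inf\ \limsup_{n\to\infty}\frac1n\sum_{t=1}^n\E[p(\Delta(t))],
\end{equation}
where the infimum is over the same schedulers. The function $p$ is bounded and non-decreasing. By \cite{SunCyr} and \cite[Theorem 4]{SS}, the infimum in \eqref{eq:popt} is attained by
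\begin{equation}\label{eq:policy}
S_{i+1}=\min\{t\ge S_i+T_i:\gamma(t-S_i)\ge\bar p_{\rm opt}\},
\end{equation}
where $\gamma(\delta)=\E[p(\delta+T_1)]$ is the Gittins index.

\subsection{Separate Design Is Optimal up to Constants}
\begin{theorem}\label{thm:sched}
Consider Gaussian data and the link above. Let $K\ge1$, $R=K/\E[T_1]$ and $0<\epsilon\le1$.
\begin{itemize}
\item[(a)] $\err^*(K)\ge\max\{\bar p_{\rm opt},D(R)\}$.
\item[(b)] Let the packets have $K'\ge210\,\epsilon^{-2}(T_{\max}/\E[T_1])K$ bits. Then the policy \eqref{eq:policy} and the code of Theorem~\ref{thm:packet} achieve
\begin{equation}
\overline{\err}\le(1+\epsilon)\big(\bar p_{\rm opt}+D(R)\big)\le2(1+\epsilon)\,\err^*(K).
\end{equation}
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:sched}.
\end{proof}

The scheduler in Theorem~\ref{thm:sched} does not depend on the packet size or on the code. It minimizes a \emph{monotonic} function of the AoI, however far the data are from a Markov chain. For unbounded transmission times, Theorem~\ref{thm:packet} still applies to packets that are formed periodically and then queued. We do not prove a matching lower bound in that case.

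\section{Non-Gaussian Data}

\subsection{Variable-length Messages}
For general data, yes/no questions replace the linear measurements. The next lemma shows that, whenever the data are correlated with $U$, some question reveals a fixed fraction of its own entropy about $U$. This holds even if the correlation comes from very rare events.

\begin{lemma}\label{lem:cut}
Let $X$ take finitely many values, and let $U$ be any random variable. Suppose that $I(U;\mathbf 1_A(X))\le\alpha H(\mathbf 1_A(X))$ for every set $A$. Then every real function $f$ satisfies
\begin{equation}
\Var\big(\E[f(X)|U]\big)\le96\,\alpha\Var(f(X)).
\end{equation}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:cut}.
\end{proof}

Let the sensor observe $X_1,\ldots,X_n$ only. In slot $t$ it produces a message $M_t=f_t(X_1^t)$, and the receiver predicts from $M_1^{t-\Delta(t)}$. For an AoI process that is independent of the data and satisfies $0\le\Delta(t)\le t$, put
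\begin{equation}
\bar p_\Delta=\frac1n\sum_{t=1}^n\E[p_t(\Delta(t))].
\end{equation}

\begin{theorem}\label{thm:general}
Let $X_1,\ldots,X_n$ have finite alphabets, and let the data have any joint distribution. Let $R\ge0$ and $0<\epsilon\le1$.
\begin{itemize}
\item[(a)] If $H(M_1^n)\le nR$, then $\frac1n\sum_t\err(t)\ge\max\{\bar p_\Delta,D_n(R)\}$.
\item[(b)] There is one deterministic code with $H(M_1^n)\le384\,nR/\epsilon^2$ such that, for every such AoI process,
\begin{equation}
\frac1n\sum_{t=1}^n\err(t)\le(1+\epsilon)\big(\bar p_\Delta+D_n(R)\big).
\end{equation}
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:general}.
\end{proof}

Under any schedule that is independent of the data, each packet can carry the new messages in a prefix code conditioned on the earlier ones. The expected total length is then at most $H(M_1^n)$ plus one bit per packet.

\subsection{Limits of the Additive Bound}
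\begin{theorem}\label{thm:limits}
The assumptions above cannot be dropped, in the following sense.
\begin{itemize}
\item[(a)] For all $K\ge1$ and $R>0$, there are i.i.d.\ finite-alphabet data with $p(0)=D(R)=0$ for which every code has $\overline{\err}>0$ on a delay-free link with one $K$-bit packet per slot.
\item[(b)] If Theorem~\ref{thm:general}(b) holds for all data with an integer $\kappa\ge1$ in place of $384/\epsilon^2$, then $\kappa\ge1/(4\epsilon)$.
\item[(c)] For the logarithmic loss, Theorem~\ref{thm:general}(b) fails for every pair of rate and error factors that do not depend on the data.
\end{itemize}
\end{theorem}
\begin{proof}
See Appendix~\ref{app:limits}.
\end{proof}

Parts (b) and (c) are caused by age. An encoder whose messages will be stale must describe several possible futures, whereas Shannon's encoder describes only the one that occurs.

\section{Conclusions}
For the quadratic loss, the errors due to staleness and to limited capacity add, up to constant factors in rate and error. For Gaussian data this holds with fixed-size packets and over standard noisy channels. For arbitrary finite-alphabet data it holds with variable-length messages. In each case, freshness enters through one monotonic function of the AoI. It remains open to find the best constants, to construct efficient codes, and to obtain matching bounds for fixed-size packets with unbounded transmission times.

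\begin{thebibliography}{99}
\bibitem{kaul} S. Kaul, R. Yates, and M. Gruteser, ``Real-time status: How often should one update?'' in \emph{Proc. IEEE INFOCOM}, 2012.
\bibitem{SS} M. K. C. Shisher and Y. Sun, ``How does data freshness affect real-time supervised learning?'' arXiv:2208.06948, 2022.
\bibitem{SunCyr} Y. Sun and B. Cyr, ``Sampling for data freshness optimization: Non-linear age functions,'' \emph{J. Commun. Netw.}, 2019.
\bibitem{SSH} M. K. C. Shisher, Y. Sun, and I-H. Hou, ``Timely communications for remote inference,'' arXiv:2404.16281, 2024.
\bibitem{codesign} M. K. C. Shisher, B. Ji, I-H. Hou, and Y. Sun, ``Learning and communications co-design for remote inference systems: Feature length selection and transmission scheduling,'' arXiv:2308.10094, 2023.
\bibitem{arafa} A. Arafa, K. Banawan, K. G. Seddik, and H. V. Poor, ``Sample, quantize, and encode: Timely estimation over noisy channels,'' \emph{IEEE Trans. Commun.}, 2021.
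\bibitem{guo} N. Guo and V. Kostina, ``Optimal causal rate-constrained sampling of the Wiener process,'' \emph{IEEE Trans. Autom. Control}, 2022.
\bibitem{NG} D. L. Neuhoff and R. K. Gilbert, ``Causal source codes,'' \emph{IEEE Trans. Inf. Theory}, 1982.
\bibitem{LZ} T. Linder and R. Zamir, ``Causal coding of stationary sources and individual sequences with high resolution,'' \emph{IEEE Trans. Inf. Theory}, 2006.
\bibitem{DO} M. S. Derpich and J. {\O}stergaard, ``Improved upper bounds to the causal quadratic rate-distortion function for Gaussian stationary sources,'' \emph{IEEE Trans. Inf. Theory}, 2012.
\bibitem{KH} V. Kostina and B. Hassibi, ``Rate-cost tradeoffs in control,'' \emph{IEEE Trans. Autom. Control}, 2019.
\bibitem{atay} E. U. Atay, V. Chandrasekaran, and V. Kostina, ``Rate-cost tradeoffs in nonlinear control,'' arXiv:2604.20369, 2026.
\bibitem{NE} G. N. Nair and R. J. Evans, ``Stabilizability of stochastic linear systems with finite feedback data rates,'' \emph{SIAM J. Control Optim.}, 2004.
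\bibitem{SM} A. Sahai and S. Mitter, ``The necessity and sufficiency of anytime capacity for stabilization of a linear system over a noisy communication link, Part I,'' \emph{IEEE Trans. Inf. Theory}, 2006.
\bibitem{chechik} G. Chechik, A. Globerson, N. Tishby, and Y. Weiss, ``Information bottleneck for Gaussian variables,'' \emph{J. Mach. Learn. Res.}, 2005.
\bibitem{strouse} D. J. Strouse and D. J. Schwab, ``The deterministic information bottleneck,'' \emph{Neural Comput.}, 2017.
\bibitem{yu} L. Yu, H. Li, and C. W. Chen, ``Generalized common informations: Measuring commonness by the conditional maximal correlation,'' arXiv:1610.09289, 2016.
\bibitem{BL} Y. Bilu and N. Linial, ``Lifts, discrepancy and nearly optimal spectral gap,'' \emph{Combinatorica}, 2006.
\bibitem{LE} C. T. Li and A. El Gamal, ``Strong functional representation lemma and applications to coding theorems,'' \emph{IEEE Trans. Inf. Theory}, 2018.
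\bibitem{LA} C. T. Li and V. Anantharam, ``A unified framework for one-shot achievability via the Poisson matching lemma,'' \emph{IEEE Trans. Inf. Theory}, 2021.
\bibitem{kolmogorov} A. N. Kolmogorov, ``On the Shannon theory of information transmission in the case of continuous signals,'' \emph{IRE Trans. Inf. Theory}, 1956.
\bibitem{berger} T. Berger, \emph{Rate Distortion Theory}. Prentice-Hall, 1971.
\bibitem{WM} N. Wiener and P. Masani, ``The prediction theory of multivariate stochastic processes, I,'' \emph{Acta Math.}, 1957.
\end{thebibliography}

\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:converse}}\label{app:converse}
Condition on the timing of the link and on the seed, which are independent of the data. The prediction in slot $t$ then depends on the data only through $X_{\le t-\Delta(t)}$, or through $X_{\le t-\delta}$ on a noisy link. This gives the bounds on $\err(t)$.

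On a packet link, $I(Z_1^n;\hat Y_1^n)$ is at most the expected number of bits delivered by slot $n$, which is at most $nR+o(n)$. On a noisy link it is at most $nc$, with or without feedback. The bounds on $\overline{\err}$ follow from \eqref{eq:Dn}, the inequality $D_n\ge D$, and the continuity of $D$.

\subsection{Proof of Lemma~\ref{lem:angle}}\label{app:angle}
Let $a$ and $b$ be the projections of $z$ on $\mathcal A$ and $\mathcal B$, and put $s=\|a\|^2+\|b\|^2$. Then
\begin{equation*}
s=\langle z,a+b\rangle\le\|z\|\sqrt{(1+\rho)s},
\end{equation*}
so $s\le(1+\rho)\|z\|^2$. The two squared distances add up to $2\|z\|^2-s\ge(1-\rho)\|z\|^2$.

\subsection{Proof of Lemma~\ref{lem:measure}}\label{app:measure}
\emph{Step 1: The reference description.} Choose $\theta$ for the rate $R$ in \eqref{eq:water}. Let $\Phi(\omega)$ have the eigenvectors of $\hat h(\omega)^*\hat h(\omega)$ and the eigenvalues $\min\{1,\theta/\sigma_j(\omega)\}$. On an enlarged probability space, write $W_t=U_t+N_t$, where $U$ and $N$ are independent stationary Gaussian processes with spectral densities $\Id-\Phi$ and $\Phi$. The noises $B_i$ are taken independent of $(U,N)$. The encoder will use the statistics of $U$, but never its value.

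Estimating $Z_t$ by $\sum_kh_kU_{t-k}$ gives
\begin{equation}\label{eq:UD}
H_2(Z_t|U)\le\frac1{2\pi}\int\operatorname{tr}(\hat h\Phi\hat h^*)\,d\omega=D(R).
\end{equation}
Let $\mathsf h$ denote differential entropy. By the Kolmogorov--Szeg\H{o} formula for vector processes \cite{WM},
\begin{equation*}
\mathsf h(N_t|N_{<t})=\mathsf h(W_t)+\frac1{4\pi}\int\log\det\Phi\,d\omega=\mathsf h(W_t)-R .
\end{equation*}
Since the $W_t$ are i.i.d., for every $t\ge1$ we get
\begin{equation}\label{eq:UR}
I(U;W_t|W_1^{t-1})=\mathsf h(W_t)-\mathsf h(N_t|N_1^{t-1})\le R .
\end{equation}

\emph{Step 2: The measurements.} Put $\lambda=1/(1-\rho^2)$. We maintain the following invariant for all linear functionals $x$ of $W_1^{S_i}$:
\begin{equation}\label{eq:inv}
\Var(x|V_1^i)\le\lambda\Var(x|V_1^i,U).
\end{equation}
It is trivial for $i=0$. Suppose that it holds for $i-1$.

Consider the quadratic forms $\Var(x|V_1^{i-1})$ and $\Var(x|V_1^{i-1},U)$ on the linear functionals of $W_1^{S_i}$. They are positive definite, by \eqref{eq:UR} and because all measurements are noisy. Let $\lambda_1\ge\lambda_2\ge\cdots\ge1$ be the eigenvalues of the first form relative to the second. Let $\mu_1\ge\mu_2\ge\cdots\ge1$ be the corresponding eigenvalues on the subspace of functionals of $W_1^{S_{i-1}}$, padded with ones to the same number.

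The min-max principle gives $\lambda_j\ge\mu_j$, and the invariant gives $\mu_j\le\lambda$. Therefore
\begin{align}
\frac12\sum_j\log^+\frac{\lambda_j}{\lambda}
&\le\frac12\sum_j\log\frac{\lambda_j}{\mu_j}\nonumber\\
&=I(U;W_1^{S_i}|V_1^{i-1})-I(U;W_1^{S_{i-1}}|V_1^{i-1})\nonumber\\
&=I\big(U;W_{S_{i-1}+1}^{S_i}\big|W_1^{S_{i-1}}\big)\le\tau R.\label{eq:excess}
\end{align}
The last equality holds because $V_1^{i-1}$ is a function of $W_1^{S_{i-1}}$ and of noise that is independent of $(W,U)$. The last inequality is \eqref{eq:UR}.

Choose a basis $(\xi_j)$ of the functionals whose covariance is $\Id$ given $V_1^{i-1}$, and $\operatorname{diag}(1/\lambda_j)$ given $(V_1^{i-1},U)$. For each $j$ with $\lambda_j>\lambda$, let $\zeta_i$ have the coordinate
\begin{equation*}
\sqrt{g_j}\,\big(\xi_j-\E[\xi_j|V_1^{i-1}]\big),\qquad g_j=\frac{\lambda_j-\lambda}{\lambda-1}.
\end{equation*}
Put $g_j=0$ for the other $j$. The vector $\zeta_i$ may be empty.

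After $V_i$ is observed, the two conditional covariances are diagonal, with entries $1/(1+g_j)$ and $1/(\lambda_j+g_j)$. Their ratio is $\min\{\lambda_j,\lambda\}$. This proves \eqref{eq:inv} for $i$.

\emph{Step 3: Proof of (a).} By construction, $\zeta_i$ is independent of $V_1^{i-1}$, and its covariance $G_i$ is diagonal with the positive $g_j$ as entries. For $\lambda_j>\lambda$,
\begin{equation*}
\ln(1+g_j)=\int_\lambda^{\lambda_j}\frac{du}{u-1}\le\frac{\lambda}{\lambda-1}\ln\frac{\lambda_j}{\lambda}=\frac1{\rho^2}\ln\frac{\lambda_j}{\lambda}.
\end{equation*}
Summing over $j$ and using \eqref{eq:excess} proves (a).

\emph{Step 4: Proof of (b).} For a centered Gaussian variable $x$, write $\tilde x=x-\E[x|V_1^i]$. Let $\mathcal A$ and $\mathcal B$ be the closed spans of the $\tilde x$ with $x$ a coordinate of $W_1^{S_i}$ and of $U$, respectively. By \eqref{eq:inv}, $\dist^2(a,\mathcal B)\ge(1-\rho^2)\|a\|^2$ for all $a\in\mathcal A$. Hence Lemma~\ref{lem:angle} applies.

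Apply it to $\tilde z$ for each coordinate $z$ of $Z_t$, and sum:
\begin{equation*}
(1-\rho)H_2(Z_t|V_1^i)\le H_2(Z_t|W_1^{S_i},V_1^i)+H_2(Z_t|U,V_1^i).
\end{equation*}
The first term is at most $H_2(Z_t|W_1^{S_i})=p(t-S_i)+\eta_t$. The second is at most $D(R)$ by \eqref{eq:UD}.

\emph{Step 5: Proof of (c).} Each non-zero coordinate $z$ of $Z_t$ is a function of $W$. So, by (a),
\begin{align*}
\frac12\log\frac{\Var(z|V_1^{i-k})}{\Var(z|V_1^i)}
&\le I(W;V_{i-k+1}^i|V_1^{i-k})\\
&=\sum_{l=i-k+1}^i\frac12\log\det(\Id+G_l)\le k\beta .
\end{align*}
Exponentiating and summing over the coordinates proves (c).

\subsection{Proof of Theorem~\ref{thm:packet}}\label{app:packet}
Condition on the timing of the link. We use Lemma~\ref{lem:measure}, with $\rho$ to be chosen in Step 4.

\emph{Step 1: Simulating the measurements.} The Poisson functional representation \cite{LE,LA} provides the following fact. Let $v_1,v_2,\ldots$ be i.i.d.\ with law $P_0$, and let $P\ll P_0$. Using additional randomness, one can select an index $J\ge1$ such that
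\begin{equation}\label{eq:pfr}
v_J\sim P,\qquad\E[J|v_J]\le1+\frac{dP}{dP_0}(v_J).
\end{equation}
In slot $S_i$, the encoder applies \eqref{eq:pfr} with $P=\mathcal N(\zeta_i,\Id)$ and $P_0=\mathcal N(0,\Id+G_i)$. It uses a fresh codebook $(v_{i,j})_j$ from the shared seed, obtains an index $J_i$, and sets $V_i=v_{i,J_i}$. If $\zeta_i$ is empty, it takes $J_i=1$.

The pair $(W,V)$ then has exactly the law in Lemma~\ref{lem:measure}, with $B_i=V_i-\zeta_i$. Given $(W,V)$, the indices are independent and $\E[J_i|W,V]\le1+\ell_i$. Here
\begin{equation*}
\ell_i=\det(\Id+G_i)^{1/2}\exp\big(\tfrac12\|\nu_i\|^2-\tfrac12\|B_i\|^2\big)
\end{equation*}
is the likelihood ratio, and $\nu_i=(\Id+G_i)^{-1/2}V_i$. By Lemma~\ref{lem:measure}(a), the $\nu_i$ are independent standard Gaussian vectors.

\emph{Step 2: An exponential moment.} We claim that every finite set $\mathcal S$ of packets satisfies
\begin{equation}\label{eq:mgf}
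\E\prod_{i\in\mathcal S}\sqrt{\ell_i}\le2^{\beta|\mathcal S|}.
\end{equation}
Stack the $\nu_i$ and the $B_i$, $i\in\mathcal S$, into vectors $\nu$ and $B$. They are jointly Gaussian and of equal dimension, and each is standard. Let $r_j$ be the singular values of $\Cov(\nu,B)$. After rotating $\nu$ and $B$ separately, their coordinates form independent pairs with correlations $r_j$.

For one such pair, the difference of the squares is $2\sqrt{1-r_j^2}$ times a product of two independent standard Gaussians. Hence
\begin{align*}
\E\,e^{(\|\nu\|^2-\|B\|^2)/4}&=\prod_j\Big(1-\frac{1-r_j^2}{4}\Big)^{-1/2}\\
&\le\exp\Big(\frac16\sum_j(1-r_j^2)\Big).
\end{align*}
The diagonal blocks of $\Cov(\nu,B)$ are $(\Id+G_i)^{-1/2}$, and $\sum_jr_j^2$ is its squared Frobenius norm. Therefore
\begin{equation*}
\sum_j(1-r_j^2)\le\sum_{i\in\mathcal S}\operatorname{tr}\big(G_i(\Id+G_i)^{-1}\big)\le\sum_{i\in\mathcal S}\ln\det(\Id+G_i).
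\end{equation*}
So the left side of \eqref{eq:mgf} is at most $\prod_{i\in\mathcal S}\det(\Id+G_i)^{1/4+1/6}\le2^{\beta|\mathcal S|}$, as claimed.

Encode $J_i$ with the Elias prefix code, whose length is $L_i\le2\log J_i+1$. Jensen's inequality gives $\E[\sqrt{J_i}|W,V]\le1+\sqrt{\ell_i}$. Expanding the product and using \eqref{eq:mgf}, we obtain for any $k$ packets
\begin{equation}\label{eq:len}
\E\,2^{\sum_iL_i/4}\le2^{k/4}(1+2^\beta)^k\le2^{k(\beta+5/4)}.
\end{equation}

\emph{Step 3: The queue.} In slot $S_i$, the encoder appends the codeword of $J_i$ to a queue of bits. It moves the first $K$ bits of the queue into packet $i$, and pads the packet if the queue runs out. The receiver can parse this stream, because whatever follows the end of codeword $i$ within packet $i$ is padding. In particular, it knows after which packets the queue was empty.

Let $Q_i$ be the least $k\ge0$ such that the queue is empty after packet $i-k$. The queue is empty initially, so $Q_i\le i$. If $Q_i=k\ge1$, then $L_{i-k+1}+\cdots+L_i>kK$. By \eqref{eq:len} and Markov's inequality,
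\begin{equation}\label{eq:tail}
\Pr(Q_i=k)\le2^{-k(K/4-\beta-5/4)}.
\end{equation}

\emph{Step 4: The error.} Let $i$ be the last packet delivered by slot $t$. When $Q_i=k$, the receiver knows $V_1^{i-k}$ and outputs the linear estimate $\E[Z_t|V_1^{i-k}]$. For each fixed $k$, the error $e_k=Z_t-\E[Z_t|V_1^{i-k}]$ is a centered Gaussian vector. With $m_k=\E\|e_k\|^2$, we thus have $\E\|e_k\|^4\le3m_k^2$.

The Cauchy--Schwarz inequality, \eqref{eq:tail} and Lemma~\ref{lem:measure}(c) give
\begin{align*}
\E\|Z_t-\hat Y_t\|^2&\le m_0+\sum_{k=1}^i\sqrt3\,m_k\sqrt{\Pr(Q_i=k)}\\
&\le m_0\Big(1+\sqrt3\sum_{k\ge1}x^k\Big),
\end{align*}
where $x=2^{(20\beta+5-K)/8}$.

Take $\rho=\epsilon/3$. Then \eqref{eq:K} gives $x\le\epsilon/8$, so the last bracket is at most $1+\epsilon/3$. Also $1/(1-\rho)\le1+\epsilon/2$ and $(1+\epsilon/2)(1+\epsilon/3)\le1+\epsilon$. Bounding $m_0$ by Lemma~\ref{lem:measure}(b) and averaging over the timing proves \eqref{eq:main}.

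\subsection{Proof of Theorem~\ref{thm:noisy}}\label{app:noisy}
\emph{Step 1: Parameters.} Let $\rho=\epsilon/5$. Choose an integer $K_0\ge32$, with $K_0=O(\log(2/\epsilon))$, such that
\begin{equation}\label{eq:K0}
\sum_{k\ge1}16\,kK\,2^{-kK/7}\le\epsilon/4\quad\text{for all }K\ge K_0 .
\end{equation}
Put
\begin{equation*}
C_\epsilon=\frac{64K_0}{\epsilon\rho^2},\quad R=\frac{c_0}{C_\epsilon},\quad\tau=\Big\lceil\frac{2K_0}{c_0}\Big\rceil,\quad K=\Big\lfloor\frac{\tau c_0}2\Big\rfloor .
\end{equation*}
Then $K\ge K_0$ and $\beta=\epsilon\tau c_0/(64K_0)\le K/100$. If $\tau\ge2$, then $\tau c_0\le4K_0$, and hence $\beta\le\epsilon/16$.

\emph{Step 2: The code.} Form $K$-bit packets as in Appendix~\ref{app:packet}, with $S_i=i\tau$. Using the shared seed, assign to every finite sequence of packets an independent block of $\tau$ i.i.d.\ channel inputs. In slots $i\tau,\ldots,(i+1)\tau-1$, send the block assigned to the first $i$ packets.

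In slot $t$, let $i\ge0$ be the number of blocks that have been completely received. The receiver decodes all $i$ packets by maximum likelihood. It then applies the predictor of Appendix~\ref{app:packet} to the decoded packets. Define $e_k$ and $m_k$ as in that appendix.

If $\tau=1$, then $S_i\ge t-\delta$. If $\tau\ge2$, then $S_{i+2}\ge t-\delta$ and $2^{4\beta}\le1+\epsilon/4$. Also $1/(1-\rho)\le1+\epsilon/4$. In both cases, Lemma~\ref{lem:measure}(b) and (c) give
\begin{equation}\label{eq:m0}
m_0\le(1+\epsilon/4)^2\big(p(\delta)+D(R)+\eta_t\big).
\end{equation}

\emph{Step 3: The depth of a failure.} Let $a$ count the packets from the first wrongly decoded one through packet $i$, with $a=0$ if none is wrong. Fix $j\ge1$. At most $2^{Kj}$ sequences first differ from the true one at packet $i-j+1$. The last $j$ blocks of each are independent of the transmitted blocks. By the Bhattacharyya bound and \eqref{eq:cutoff}, conditionally on the data and the packets,
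\begin{equation*}
\Pr(a=j)\le2^{Kj-\tau c_0j}\le2^{-Kj}.
\end{equation*}
Call $a+Q_{i-a}$ the \emph{depth}, and let $\mathcal E_k$ be the event that it equals $k$. Our parameters satisfy $K/4-\beta-5/4\ge K/5$. So \eqref{eq:tail} gives, for $k\ge1$,
\begin{equation}\label{eq:depth}
\Pr(\mathcal E_k)\le(k+1)2^{-kK/5}\le2^{-kK/6}.
\end{equation}

\emph{Step 4: The damage of a failure.} The $V_j$ are independent, so there are matrices $F_j$ with $\E[Z_t|V_1^l]=\sum_{j\le l}F_jV_j$ for all $l$.

On $\mathcal E_k$, the first $i-k$ packets are decoded correctly and the queue is empty after them. The prediction error is then $e_k-\Gamma_w$, where $w\in\{0,1\}^{kK}$ is the decoded content of the last $k$ packets. The vector $\Gamma_w$ is a sum of terms $F_jv_{j,\hat J_j}$ over some $j\in\{i-k+1,\ldots,i\}$. Both this set and the indices $\hat J_j$ are determined by $w$. For each fixed $w$, the vector $\Gamma_w$ is therefore centered Gaussian, with mean square at most $m_k-m_0\le m_k$.

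Let $\Psi$ be the largest squared norm among $e_k$ and the $2^{kK}$ vectors $\Gamma_w$. A centered Gaussian vector $\Gamma$ with mean square at most $m_k$ satisfies $\E\,e^{\|\Gamma\|^2/(4m_k)}\le\sqrt2$. Jensen's inequality, applied conditionally on $\mathcal E_k$, gives
\begin{align*}
\E[\Psi\mathbf 1_{\mathcal E_k}]&\le4m_k\Pr(\mathcal E_k)\ln\frac{\sqrt2\,(2^{kK}+1)}{\Pr(\mathcal E_k)}\\
&\le4m_k\,kK\,2^{-kK/6}.
\end{align*}
The second step uses \eqref{eq:depth} and the fact that the middle expression increases with $\Pr(\mathcal E_k)$.

The squared error is $\|e_0\|^2$ on $\mathcal E_0$, and at most $4\Psi$ on $\mathcal E_k$. By Lemma~\ref{lem:measure}(c), $m_k\le2^{kK/50}m_0$. Since $1/6-1/50\ge1/7$, \eqref{eq:K0} yields $\err(t)\le(1+\epsilon/4)m_0$. The bound of the theorem now follows from \eqref{eq:m0} and $(1+\epsilon/4)^3\le1+\epsilon$.

\emph{Step 5: The three channels.} Consider a binary symmetric or erasure channel with Bhattacharyya parameter $z$. Its capacity satisfies $c\le1-z^2\le2(1-z)$. Uniform inputs give
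\begin{equation*}
c_0=\log\frac2{1+z}\ge\frac{1-z}{2\ln2}\ge\frac c3 .
\end{equation*}
For the Gaussian channel, Gaussian inputs give $c_0=\frac12\log(1+\mathrm{SNR}/2)\ge c/2$.

\subsection{Proof of Theorem~\ref{thm:sched}}\label{app:sched}
By the elementary renewal theorem, no scheduler has a long-run throughput above $K/\E[T_1]$. Part (a) follows from Lemma~\ref{lem:converse}(a) and \eqref{eq:popt}.

For part (b), consider first the feasible schedule $S_i=iT_{\max}$. Between two deliveries, its AoI runs from $T_i$ to $T_{\max}+T_{i+1}-1$. Since $T_i$ and $T_{i+1}$ have the same law, its average cost is
\begin{equation*}
\frac1{T_{\max}}\sum_{k=0}^{T_{\max}-1}\gamma(k)\le\gamma(T_{\max}).
\end{equation*}
Thus $\bar p_{\rm opt}\le\gamma(T_{\max})$, and the policy \eqref{eq:policy} satisfies $S_{i+1}-S_i\le T_{\max}$.

Take $\tau=T_{\max}$. We have $\tau R\ge1$ and $8\log(1/\epsilon)+29\le29/\epsilon^2$, so $K'$ satisfies \eqref{eq:K}. Averaging \eqref{eq:main} over $t$ and using $\eta_t\to0$ gives the first inequality in (b). The second follows from (a).

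\subsection{Proof of Lemma~\ref{lem:cut}}\label{app:cut}
Information is measured in nats in this proof. We may assume that $f=f(X)$ has mean 0 and variance 1. For $\theta\in\mathbb R$, put
\begin{equation*}
a_\theta=\Pr(f>\theta),\qquad q_\theta=\Pr(f>\theta|U),
\end{equation*}
and $b_\theta=\min\{a_\theta,1-a_\theta\}$. All integrals below are over $\{\theta:b_\theta>0\}$. We have $\E[f|U]=\int(q_\theta-a_\theta)\,d\theta$.

Let $\Lambda_\theta$ be the logarithmic moment generating function of a centered Bernoulli($a_\theta$) variable. Then
\begin{equation}\label{eq:Lambda}
\Lambda_\theta(u)\le\min\big\{|u|,\ \tfrac12u^2e^{|u|}b_\theta\big\}.
\end{equation}
The binary relative entropy satisfies $u(q-a_\theta)\le d(q\|a_\theta)+\Lambda_\theta(u)$ for all $u$ and $q$. Put $w_\theta=(1+|\theta|)/\ln(1/b_\theta)$ and take $u=r/w_\theta$. For all real $r$, this gives
\begin{equation}\label{eq:DV}
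r\,\E[f|U]\le\int w_\theta\,d(q_\theta\|a_\theta)\,d\theta+\int w_\theta\Lambda_\theta(r/w_\theta)\,d\theta .
\end{equation}

We show that the last integral is at most $8r^2$. The set where $1+|\theta|<2|r|$ has length at most $4|r|$. By the first bound in \eqref{eq:Lambda}, it contributes at most $4r^2$.

Elsewhere, $|r/w_\theta|\le\frac12\ln(1/b_\theta)$. Cantelli's inequality gives $b_\theta\le1/(1+\theta^2)\le2/(1+|\theta|)^2$. Moreover, $\sqrt b\ln(1/b)\le(4/e)b^{1/4}$. By the second bound in \eqref{eq:Lambda}, the integrand there is at most
\begin{equation*}
\frac{r^2\sqrt{b_\theta}\ln(1/b_\theta)}{2(1+|\theta|)}\le\frac{2^{5/4}}{e}\,\frac{r^2}{(1+|\theta|)^{3/2}}.
\end{equation*}
This integrates to at most $4r^2$.

Now take $r=\E[f|U]/16$ in \eqref{eq:DV}. We obtain
\begin{equation*}
\E[f|U]^2\le32\int w_\theta\,d(q_\theta\|a_\theta)\,d\theta .
\end{equation*}
By hypothesis, and because $b_\theta\le1/2$,
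\begin{equation*}
\E\,d(q_\theta\|a_\theta)=I(U;\mathbf 1\{f>\theta\})\le2\alpha\,b_\theta\ln(1/b_\theta).
\end{equation*}
Therefore
\begin{align*}
\Var(\E[f|U])&\le64\alpha\int(1+|\theta|)\,b_\theta\,d\theta\\
&\le64\alpha\big(\E|f|+\tfrac12\E f^2\big)\le96\alpha .
\end{align*}

\subsection{Proof of Theorem~\ref{thm:general}}\label{app:general}
Part (a) follows as in Appendix~\ref{app:converse}, since $I(Z_1^n;\hat Y_1^n)\le H(M_1^n)$.

For part (b), let $U=\hat Z_1^n$ attain \eqref{eq:Dn}. The infimum is attained because $Z_1^n$ takes finitely many values. Generate $U$ from $Z_1^n$, so that $I(U;X_1^n)\le nR$. Put $\rho=\epsilon/(1+\epsilon)$ and $\alpha=\rho^2/96$.

We refine a partition of the support of $X_1^n$, starting from the trivial partition. In slot $t$, suppose that some cell $C$ and some binary function $B$ of $X_1^t$ satisfy
\begin{equation}\label{eq:split}
I(U;B|X_1^n\in C)>\alpha H(B|X_1^n\in C).
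\end{equation}
Then split $C$ according to $B$, and repeat. Each split is non-trivial, so this process stops. Let $M_t$ be the cell that contains the data when it stops. Then $M_t$ is a function of $X_1^t$, and it determines $M_1^t$.

The splits form a binary tree. Multiply \eqref{eq:split} by $\Pr(X_1^n\in C)$ and sum over the internal nodes of the tree. The chain rule gives
\begin{equation*}
\alpha H(M_1^n)\le I(U;M_1^n)\le nR .
\end{equation*}
Since $\rho\ge\epsilon/2$, this is the claimed bound on the entropy.

Fix $1\le s\le t$ and condition on a value of $M_s$. No split was possible at the end of slot $s$, so Lemma~\ref{lem:cut} applies to $(X_1^s,U)$. It shows that the centered functions of $X_1^s$ and the centered functions of $U$ satisfy the hypothesis of Lemma~\ref{lem:angle}. Apply that lemma to the centered coordinates of $Z_t$, and average over $M_s$:
\begin{equation*}
(1-\rho)H_2(Z_t|M_1^s)\le p_t(t-s)+H_2(Z_t|U).
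\end{equation*}
This inequality is trivial for $s=0$.

The receiver outputs $\E[Z_t|M_1^s]$ when $t-\Delta(t)=s$. Average the inequality over $\Delta(t)$ and $t$. Since $1/(1-\rho)=1+\epsilon$ and $\frac1n\sum_tH_2(Z_t|U)\le D_n(R)$, part (b) follows.

\subsection{Proof of Theorem~\ref{thm:limits}}\label{app:limits}
\emph{Part (a).} Let $X_t=Y_t$ be i.i.d.\ on $\{0,1,\ldots,2^K\}$. Give every value a positive probability, and make the value 0 so likely that $H(X_t)\le R$. Then $p(0)=D(R)=0$.

Given the past and the seed, $\hat Y_t$ has at most $2^K$ possible values. One of the $2^K+1$ integers is at distance at least $1/2$ from all of them. Hence $\err(t)\ge\frac14\min_x\Pr(X_t=x)$ in every slot.

\emph{Part (b).} Let $n=2$ and $k=2\kappa$. Divide the standard basis of $\mathbb R^{kN}$ into $k$ groups of $N$ vectors. Let $X_1=(C_1,\ldots,C_k)$, where the $C_j$ are independent and $C_j$ is uniform on group $j$. Let $X_2=J$ be independent of $X_1$ and uniform on $\{1,\ldots,k\}$. Put $Y_1=0$, $Y_2=C_J$, $\Delta(2)=1$ and $2R=\log(kN)$. Then $D_2(R)=0$ and $p_2(1)=1-1/k$.

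Let $M$ be any function of $X_1$ with $H(M)\le\kappa\log(kN)$. Since the $C_j$ are independent,
\begin{equation}\label{eq:list}
I(Y_2;M)=\frac1k\sum_jI(C_j;M)\le\frac{H(M)}k\le\frac12\log(kN).
\end{equation}
Put $q(y)=\Pr(Y_2=y|M)$, which is at most $1/k$. Let $\pi$ be the probability that $q(Y_2)\ge1/\log N$. If $Y_2$ were drawn independently of $M$, this event would have probability at most $(\log N)/(kN)$. The data processing inequality gives
\begin{equation*}
\pi\log\frac{kN}{\log N}-1\le I(Y_2;M).
\end{equation*}
By \eqref{eq:list}, $\pi\le\frac12+o(1)$ as $N\to\infty$. Consequently,
\begin{equation*}
H_2(Y_2|M)=1-\E[q(Y_2)]\ge1-\frac1{2k}-o(1).
\end{equation*}
The assumed bound thus forces $(1+\epsilon)(1-1/k)\ge1-1/(2k)$. This implies $\epsilon\ge1/(2k)=1/(4\kappa)$.

\emph{Part (c).} Use the same data, with Shannon's conditional entropy in place of $H_2$. The aging term in slot 2 is $H(Y_2|X_1)=\log k$, and the distortion-rate term is zero. By \eqref{eq:list}, every code with rate factor $\kappa$ has $H(Y_2|M)\ge\frac12\log(kN)$. The ratio of this error to the aging term is unbounded as $N\to\infty$.

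\end{document}
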